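\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}

\begin{document}

\noindent
{\Large\bf Tests of symmetry based on extremal order statistics: an elementary derivation of their local Bahadur slopes}

\bigskip

\noindent Running title: Tests of symmetry and the walk of signs.

\bigskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\it\small Abstract. For continuous distributions, the symmetry statistics of Nikitin and Ahsanullah are, up to $O(1/n)$, the integral and the maximal modulus of one polynomial along the walk of signs of the sample. This gives a short proof, for every order, of the null asymptotic normality of the integral statistic and of the large deviation asymptotics of both statistics at small levels, with analytic rate functions. The local exact Bahadur slopes follow for shifts of any bounded symmetric density. No limit theorem for $U$-statistics is used.}

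\section{Introduction}

\noindent Linnik \cite{Lin} suggested that a characterization of a family of laws can be turned into a test for that family. Let $X_1,\dots,X_n$ be i.i.d.\ rv's with a continuous df $F$. The family of interest here is given by the hypothesis of symmetry
$$
H_0:\ F(x)+F(-x)=1\quad\text{for all }x .
$$

Baringhaus and Henze \cite{BH} tested $H_0$ by comparing the laws of $|X_1|$ and $|\max(X_1,X_2)|$. The efficiency of their Kolmogorov-type test was found in \cite{Nik96}, and Litvinova \cite{Lit} studied an integral version. Ahsanullah \cite{Ahs} showed that, for any $k\ge2$, an absolutely continuous law is symmetric iff the minimum and the maximum of $k$ observations have equidistributed moduli. Starting from this, Nikitin and Ahsanullah \cite{NA} built two statistics on the kernel
$$
\Xi(x_1,\dots,x_k;t)={\bf 1}\{|\min_i x_i|<t\}-{\bf 1}\{|\max_i x_i|<t\}.
$$
With Av denoting the average over tuples of distinct indices, they are
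$$
I_n^{(k+1)}=\operatorname{Av}\,\Xi(X_{i_1},\dots,X_{i_k};|X_{i_{k+1}}|),\qquad
D_n^{(k)}=\sup_{t>0}\big|\operatorname{Av}\,\Xi(X_{i_1},\dots,X_{i_k};t)\big| .
$$
Large values are significant. We fix $k\ge2$ and usually write $I_n$ and $D_n$. For related later tests see \cite{MO16}, \cite{MO17} and the survey \cite{Nik17}.

Recall that the {\it exact Bahadur slope} $c_T(\theta)$ of a sequence $\{T_n\}$ is the a.s.\ limit of $-2n^{-1}\ln L_n$ under the alternative with parameter $\theta$, where $L_n$ is the $P$-value. For $0\le u\le1$ put
$$
w(u)=\frac{k\big((2-u)^{k-1}-u^{k-1}\big)}{2^{k-1}},\qquad
W(u)=\int_u^1w(r)\,dr=\frac{(2-u)^k+u^k-2}{2^{k-1}},
$$
$$
v_I=\int_0^1W^2(u)\,du,\qquad v_D=\max_{0\le u\le1}u\,w^2(u).
$$
In the notation of \cite{NA}, $v_I=(k+1)^2\sigma_{k+1}^2$ and $v_D=k^2\max_t\xi_k(t)$. The main results of \cite{NA} are collected in the following statement.

\begin{theorem}
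Let $k\ge2$ and let $F$ be continuous and symmetric about zero.

{\rm(a)} For samples from $F$, the laws of $I_n$ and $D_n$ do not depend on $F$, and $\sqrt n\,I_n$ converges in distribution to $N(0,v_I)$.

{\rm(b)} For samples from $F$, for $T=I$ or $T=D$, and for all sufficiently small $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln\Prob(T_n>a)=-h_T(a),
$$
where $h_T$ is analytic in a neighbourhood of zero and $h_T(a)\sim a^2/(2v_T)$ as $a\to0$.

{\rm(c)} Let $F$ have a density $f$, let the sample come from $F(x-\theta)$, and put $g(x)=k\big(F^{k-1}(x)-F^{k-1}(-x)\big)$. Then, as $\theta\downarrow0$,
\begin{align*}
c_I(\theta)&\sim\frac{16}{v_I}\Big(\int_0^\infty g(x)f^2(x)\,dx\Big)^2\theta^2&&\text{if $f$ is square integrable,}\\
c_D(\theta)&\sim\frac{4}{v_D}\,\|gf\|_\infty^2\,\theta^2&&\text{if $f$ is bounded.}
\end{align*}
\end{theorem}

Here $\|\cdot\|_\infty$ is the essential supremum of the modulus. In \cite{NA} the results for $D_n$ are written out for $k=2,3,4$, and the regularity conditions in (c) are left unspecified. Ours hold whenever the Fisher information $I(f)$ is finite, because $\int|f'|\le\sqrt{I(f)}$.

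The proof in \cite{NA} computes the projections of the kernels case by case. It then applies Hoeffding's limit theorem for $U$-statistics and the large deviation theorems of Nikitin and Ponikarov \cite{NP} and Nikitin \cite{Nik10}. These last two carry the main difficulty. They rest on a Sanov theorem for $U$-empirical measures and on a constrained entropy minimization, which is solved by the theory of implicit analytic operators in Banach spaces. The supremum requires in addition a discretization and a Bernstein-type inequality for $U$-statistics. The survey \cite{Nik17} describes the same route, and we know of no other for general $k$.

We replace all of this by one counting identity, which reduces both statistics to a simple random walk. After that, $I_n$ needs one change of measure and $D_n$ needs the largest term of a binomial sum. These devices are classical. The walk of signs lies behind the symmetry tests of Smirnov \cite{Smi} and Butler \cite{But}. Large deviations of linear signed rank statistics go back to Klotz \cite{Klo}, and binomial estimates for Kolmogorov statistics can be found in \cite{Bah}. Tilting at the extremal of a nonlinear functional is the idea of the Laplace method, see \cite{Bol}. Our contribution is the reduction and the short proof it allows.

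We close the Introduction with two general facts. The first is Bahadur's formula \cite{Bah}. Suppose that $T_n\to b$ a.s.\ under the alternative, and that $n^{-1}\ln\Prob(T_n>a)\to-h(a)$ under $H_0$ for $a$ near $b$, with $h$ continuous. Then the exact slope is $2h(b)$. Indeed, for any $\delta>0$ the $P$-value eventually lies between the null probabilities $\Prob(T_n>b\pm\delta)$.

The second is a case of the Plachky--Steinebach theorem \cite{PS}. We include its usual proof.

\begin{lemma}
Suppose that $n^{-1}\ln\E e^{\lambda nT_n}\to\Lambda(\lambda)$ for all small $\lambda>0$, where $\Lambda$ is analytic near zero and $\Lambda(\lambda)=v\lambda^2/2+O(\lambda^3)$, $v>0$. Then $n^{-1}\ln\Prob(T_n>a)\to-h(a)$ for all small $a>0$, where $h$ is analytic near zero and $h(a)\sim a^2/(2v)$.
\end{lemma}

\begin{proof}
Let $\lambda(a)=a/v+O(a^2)$ be the analytic local inverse of $\Lambda'$, and put $h(a)=a\lambda(a)-\Lambda(\lambda(a))$. Markov's inequality gives $\limsup n^{-1}\ln\Prob(T_n>a)\le-h(a)$.

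Now take a small $\delta>0$, put $b=a+\delta$, $\mu=\lambda(b)$, and let $\mathbb Q_n$ have density proportional to $e^{\mu nT_n}$ with respect to $\Prob$. For small $\eta$ of either sign,
$$
n^{-1}\ln\E_{\mathbb Q_n}e^{\eta n(T_n-b)}\to\Lambda(\mu+\eta)-\Lambda(\mu)-\eta b=O(\eta^2).
$$
Hence $\mathbb Q_n(|T_n-b|<\delta)\to1$ by Markov's inequality, and
$$
\Prob(T_n>a)\ge e^{-\mu n(b+\delta)}\,\E e^{\mu nT_n}\,\mathbb Q_n(|T_n-b|<\delta)=e^{-n(h(b)+\mu\delta+o(1))}.
$$
It remains to let $\delta\to0$.
\end{proof}

\section{The test statistics and the walk of signs}

\noindent Fix $t>0$. Let $\alpha$ and $\beta$ be the fractions of the sample lying in $[t,\infty)$ and in $(-\infty,-t]$. Draw $k$ observations from the sample with replacement. Their minimum lies in $(-t,t)$ iff all of them exceed $-t$ but not all of them reach $t$. This has probability $(1-\beta)^k-\alpha^k$. For the maximum, $\alpha$ and $\beta$ change places. Thus the mean of $\Xi(\,\cdot\,;t)$ is
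\begin{equation}\label{phi}
\varphi(u,s):=(1-\beta)^k-\alpha^k-(1-\alpha)^k+\beta^k,\qquad u=\alpha+\beta,\quad s=\alpha-\beta .
\end{equation}
The polynomial $\varphi$ is odd in $s$ and $\varphi_s(u,0)=w(u)$, so that
\begin{equation}\label{lin}
\varphi(u,s)=w(u)s+O(|s|^3).
\end{equation}
We fix a constant $C$ bounding $|\varphi_s|$ and $|\varphi_{ss}|$ for $0\le u\le1$ and complex $|s|\le1$.

Write $u_n(t)$, $s_n(t)$ for the sample values of $u$, $s$ in (\ref{phi}). Among $k+1$ indices drawn with replacement, a repetition has probability at most $\binom{k+1}2/n$. Since $|\Xi|\le1$, we get
\begin{equation}\label{emp}
\begin{split}
I_n&=\frac1n\sum_{i=1}^n\varphi\big(u_n(|X_i|),s_n(|X_i|)\big)+O(n^{-1}),\\
D_n&=\sup_{t>0}\big|\varphi(u_n(t),s_n(t))\big|+O(n^{-1}).
\end{split}
\end{equation}
In Sections 2--4 the constants in $O(\cdot)$ are non-random and depend only on $k$. The $V$-statistic versions, also used in \cite{NA}, satisfy (\ref{emp}) too, so the proof covers them.

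Arrange the observations by decreasing modulus; a.s.\ there are no ties or zeros. Let $\varepsilon_1,\dots,\varepsilon_n$ be their signs in this order, and put $S_j=\varepsilon_1+\dots+\varepsilon_j$. When exactly $j$ moduli reach $t$, we have $u_n(t)=j/n$ and $s_n(t)=S_j/n$. Let $Y_n(u)$, $0\le u\le1$, be the polygonal line through the points $(j/n,S_j/n)$, $0\le j\le n$. Its slopes are the $\varepsilon_j$, so (\ref{emp}) becomes
\begin{equation}\label{walk}
I_n=\int_0^1\varphi(u,Y_n(u))\,du+O(n^{-1}),\qquad
D_n=\max_{1\le j\le n}\Big|\varphi\Big(\frac jn,\frac{S_j}n\Big)\Big|+O(n^{-1}).
\end{equation}

Under $H_0$ the signs are independent of the moduli. Hence the $\varepsilon_j$ are independent and equal $\pm1$ with probability $1/2$. By their definitions, $I_n$ and $D_n$ are functions of $\varepsilon_1,\dots,\varepsilon_n$ alone, so they are distribution-free.

\section{Asymptotic theory of the integral tests}

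\noindent In this section and the next we assume $H_0$. Integrals without limits are taken in $u$ over $[0,1]$. Integration by parts gives $\int wY_n=\int WY_n'$. Therefore, by (\ref{lin}) and (\ref{walk}),
$$
I_n=\frac1n\sum_{j=1}^nW(j/n)\,\varepsilon_j+O\Big(\frac1n+\int Y_n^2\Big).
$$
Since $\E Y_n^2(u)\le1/n$, Lindeberg's theorem completes the proof of (a).

For (b) we verify the condition of the Lemma. We shall linearize $I_n$ around a path $x$, chosen so that tilting the signs by the linear part makes $x$ the mean path of $Y_n$, up to $O(n^{-1})$.

\medskip

{\it The path.} We need a solution of
\begin{equation}\label{fix}
p(u)=\lambda\int_u^1\varphi_s(r,x(r))\,dr,\qquad x(u)=\int_0^u\tanh p(r)\,dr .
\end{equation}
This system plays the part of the Euler--Lagrange equation in \cite{NP}, but we shall not need any extremal property of its solution.

Let $\lambda$ be complex, $|\lambda|<1/(4C)$, and let $x$ lie in the closed unit ball of complex continuous functions on $[0,1]$. The first formula gives $|p|\le1/4$, and $|\tanh'|\le2$ on that disc. So the two formulas together map the ball into itself, with Lipschitz constant at most $2C|\lambda|<1/2$. The iterates starting from $x=0$ are analytic in $\lambda$ and converge uniformly in $(u,\lambda)$. Hence (\ref{fix}) has a solution which is analytic in $\lambda$ and real for real $\lambda$. Consequently
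$$
\Lambda_I(\lambda):=\int\big(\lambda\varphi(u,x)-px'+\ln\cosh p\big)
$$
is analytic. As $x=O(|\lambda|)$, both $p$ and $x'$ equal $\lambda W+O(|\lambda|^2)$, and $\int\varphi(u,x)=\int Wx'+O(|\lambda|^3)$ by (\ref{lin}). Thus
$$
\Lambda_I(\lambda)=(1-1+\tfrac12)\,v_I\lambda^2+O(|\lambda|^3)=v_I\lambda^2/2+O(|\lambda|^3).
$$

{\it The change of measure.} Let $0<\lambda<1/(4C)$. By (\ref{fix}), $\lambda\varphi_s(u,x)=-p'$, $p(1)=0$ and $x(0)=0$. Taylor's formula and integration by parts give
\begin{equation}\label{taylor}
\lambda\int\varphi(u,Y_n)=\lambda\int\varphi(u,x)+\int p\,(Y_n'-x')+R_n,\qquad|R_n|\le\frac18\int(Y_n-x)^2 .
\end{equation}
Put $p_j=p(j/n)$. As $p$ is Lipschitz, we have $n\int pY_n'=\sum p_j\varepsilon_j+O(1)$ and $n\int\ln\cosh p=\sum\ln\cosh p_j+O(1)$. Let $\tP$ have density $\prod_j(e^{p_j\varepsilon_j}/\cosh p_j)$ with respect to $\Prob$. Then (\ref{walk}) and (\ref{taylor}) yield
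\begin{equation}\label{mgf}
\E e^{\lambda nI_n}=e^{n\Lambda_I(\lambda)+O(1)}\,\tE e^{nR_n}.
\end{equation}

{\it The remainder.} Under $\tP$ the signs are independent with means $\tanh p_j$, so $\tE Y_n(u)=x(u)+O(n^{-1})$ by (\ref{fix}). With $Z=\sqrt n\,(Y_n-\tE Y_n)$ we therefore have $n|R_n|\le\frac14\int Z^2+O(1)$. Each $Z(u)$ is a sum of $n$ independent centred terms, each ranging over an interval of length at most $2/\sqrt n$. For such sums Hoeffding's inequality \cite{Hoe} reads $\tP(Z^2(u)>r)\le2e^{-r/2}$. By Jensen's inequality,
$$
\tE\exp\Big(\frac14\int Z^2\Big)\le\int\tE e^{Z^2(u)/4}\le1+\int_0^\infty\tfrac14e^{r/4}\cdot2e^{-r/2}\,dr=3 .
$$
So $\tE e^{nR_n}$ and $\tE e^{-nR_n}$ are bounded above. Their product is at least $1$ by the Cauchy--Schwarz inequality, so they are also bounded away from zero. Now (\ref{mgf}) gives
$$
\ln\E e^{\lambda nI_n}=n\Lambda_I(\lambda)+O(1),
$$
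and the Lemma proves (b) for $I_n$.

\section{Large deviations of the Kolmogorov-type tests}

\noindent For $|y|\le1$ let
$$
K(y)=\frac{1+y}2\ln(1+y)+\frac{1-y}2\ln(1-y)=\sum_{m\ge1}\frac{y^{2m}}{2m(2m-1)}\ \ge\ \frac{y^2}2 .
$$
If $jy$ is a possible value of $S_j$, then $e^{jK(y)}\Prob(S_j=jy)$ is the largest of the $j+1$ probabilities of the binomial law with parameters $j$ and $(1+y)/2$. It therefore lies between $1/(j+1)$ and $1$. By (\ref{walk}), for $0<\lambda\le1$ and up to a factor $e^{O(1)}$, the mean $\E e^{\lambda nD_n}$ lies between the largest and the sum of the terms
$$
\Prob(S_j=jy)\,e^{\lambda n|\varphi(j/n,\,jy/n)|}.
$$
There are at most $n(n+1)$ such terms, and the points $(j/n,y)$ become dense in $[0,1]\times[-1,1]$. Hence
\begin{equation}\label{LD}
n^{-1}\ln\E e^{\lambda nD_n}\to\Lambda_D(\lambda):=\max_{0\le u\le1,\ |y|\le1}\big[\lambda\varphi(u,uy)-uK(y)\big].
\end{equation}
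We dropped the modulus because $\varphi$ is odd in its second argument and $K$ is even.

The bracket in (\ref{LD}) vanishes at $y=0$ and does not exceed $u(C\lambda|y|-y^2/2)$. So only $|y|\le2C\lambda$ matters. Substituting $y=\lambda z$, we get for small $\lambda>0$
$$
\Lambda_D(\lambda)=\lambda^2\max_{0\le u\le1,\ |z|\le2C}q(u,z,\lambda),\qquad
q(u,z,\lambda)=\frac{\varphi(u,\lambda uz)}{\lambda}-\frac{uK(\lambda z)}{\lambda^2}.
$$
The function $q$ is jointly analytic on this rectangle for $\lambda$ near zero, including $\lambda=0$, where
\begin{equation}\label{q0}
q(u,z,0)=\tfrac12u\,w^2(u)-\tfrac12u\,(z-w(u))^2 .
\end{equation}

Up to a constant, $w$ is the product of $k-1$ factors $2-u$ and the factor $1-(u/(2-u))^{k-1}$. All of them are positive and concave on $(0,1)$, so $(\ln(uw^2))''\le-u^{-2}<0$ there. Also $uw^2$ vanishes at $0$ and $1$. Thus $uw^2$ has a unique maximum point $u_*$, and $(uw^2)''(u_*)<0$. It follows that (\ref{q0}) attains its maximum $v_D/2$ only at the interior point $(u_*,w(u_*))$, where its Hessian is negative definite.

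By the analytic implicit function theorem in two variables, for small $\lambda$ the function $q(\cdot,\cdot,\lambda)$ has exactly one critical point near $(u_*,w(u_*))$, and this point is analytic in $\lambda$. By compactness, all maximum points tend to $(u_*,w(u_*))$ as $\lambda\to0$, so for small $\lambda$ they coincide with this critical point. Hence $\Lambda_D$ extends analytically to a neighbourhood of zero, with $\Lambda_D(\lambda)=v_D\lambda^2/2+O(|\lambda|^3)$. The Lemma proves (b) for $D_n$.

\section{Local exact slopes under the location alternative}

\noindent Let the sample come from $F(x-\theta)$, $\theta>0$. By the ordinary Glivenko--Cantelli theorem, $u_n(t)$ and $s_n(t)$ converge a.s., uniformly in $t>0$, to
$$
u_\theta(t)=2-F(t+\theta)-F(t-\theta),\qquad s_\theta(t)=F(t+\theta)-F(t-\theta).
$$
By (\ref{emp}) and the strong law of large numbers, $I_n$ and $D_n$ converge a.s.\ to
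$$
b_I(\theta)=\int_0^\infty\varphi(u_\theta(t),s_\theta(t))\big(f(t-\theta)+f(t+\theta)\big)\,dt,\qquad
b_D(\theta)=\sup_{t>0}|\varphi(u_\theta(t),s_\theta(t))| .
$$
Let $A_\theta f(t)$ be the mean of $f$ over $[t-\theta,t+\theta]$, so that $s_\theta=2\theta A_\theta f$. Since $F$ is uniformly continuous and $w(u_0(t))=g(t)$, formula (\ref{lin}) gives, uniformly in $t>0$,
$$
\varphi(u_\theta(t),s_\theta(t))=2\theta\,\big(g(t)+o(1)\big)\,A_\theta f(t),\qquad\theta\downarrow0 .
$$

If $f\in L^2$, then $f(\cdot\pm\theta)$ and $A_\theta f$ tend to $f$ in $L^2$. Hence
$$
b_I(\theta)\sim4\theta\int_0^\infty g(t)f^2(t)\,dt .
$$
If $f$ is bounded, then $gA_\theta f-A_\theta(gf)\to0$ uniformly, because $g$ is uniformly continuous. Moreover $|A_\theta(gf)|\le\|gf\|_\infty$ and $A_\theta(gf)\to gf$ a.e. As $gf$ is odd, we obtain
$$
b_D(\theta)\sim2\theta\,\|gf\|_\infty .
$$
Both coefficients of $\theta$ are positive, since $g>0$ wherever $F>1/2$. For small $\theta$ we may therefore combine (b) with Bahadur's formula:
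$$
c_T(\theta)=2h_T(b_T(\theta))\sim b_T^2(\theta)/v_T,\qquad T=I,D .
$$
This is (c), and the Theorem is proved. \qed

\section{Discussion}

\noindent Table 1 lists the constants for the orders examined in detail in \cite{NA}. They agree with the values found there. Expanding $W^2$ also gives a closed form for every $k$:
$$
v_I=\frac8{2k+1}+\frac{8\,(k!)^2}{(2k+1)!}-\frac{2^{5-k}}{k+1}+2^{4-2k}.
$$

\begin{table}[ht]\centering
\caption{Variances and numerical factors of the local slopes.}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
$k$&$v_I$&$16k^2/v_I$&$v_D$&$4k^2/v_D$\\\hline
2&$1/5$&320&$16/27$&27\\
3&$9/20$&320&$4/3$&27\\
4&$2843/5040$&$1290240/2843$&$\approx1.797$&$\approx35.62$\\\hline
\end{tabular}
\end{table}

The local efficiencies considered in \cite{NA} are the limits of $c_T(\theta)/(I(f)\theta^2)$, and they follow from (c) by substitution. For the logistic law and $k=2,3$ we get $15/16$ for $I_n$ and $3/4$ for $D_n$, as in \cite{NA}. For the Cauchy law, $\int_0^\infty(2F-1)f^2\,dx=(\pi^2-4)/(8\pi^3)$ and $I(f)=1/2$. The efficiency of $I_n^{(3)}$ and $I_n^{(4)}$ is then $10(\pi^2-4)^2/\pi^6\approx0.358$, rather than the value $0.488$ printed in the arXiv version of \cite{NA}.

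The equality of the local slopes for $k=2$ and $k=3$, noticed in \cite{NA}, comes from an exact identity. Ordering the three arguments shows that
$$
2\,\Xi(x,y,z;t)=\Xi(x,y;t)+\Xi(x,z;t)+\Xi(y,z;t).
$$
Thus $I_n^{(4)}=\frac32I_n^{(3)}$ and $D_n^{(3)}=\frac32D_n^{(2)}$ for every sample of size $n\ge4$, and the two orders give the same tests.

The limiting null distribution of $D_n$ was left open in \cite{NA}. Formulas (\ref{lin}), (\ref{walk}) and Donsker's theorem show that under $H_0$ the sequence $\sqrt n\,D_n$ converges in distribution to $\max_{0\le u\le1}w(u)|B(u)|$, where $B$ is a standard Brownian motion. For the version with an estimated centre, convergence to the supremum of a Gaussian process is established in \cite{MO17}.

Our argument depends on the special form (\ref{phi}) of these statistics. It does not replace the theorems of \cite{NP} and \cite{Nik10} for general kernels.

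\end{document}
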